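# Generative Flow Networks with an Almost Known Backward Policy: A Sharp Threshold for the Reduction to Soft RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its backward policy is fixed, a generative flow network (GFlowNet) can be trained by entropy-regularized reinforcement learning (RL). We determine how far this condition can be relaxed. Suppose that the log-flows are exactly linear in $d$ known features, rewards are observed without noise, and the backward policy is known up to a factor $e^{\pm\delta}$ on every edge. If $\delta=o(d^{-1/4})$, the reduction still gives an accurate sampler from $O(d\log\log d)$ reward queries. If $\delta=d^{-1/4+\varepsilon}$, every algorithm needs $\exp(d^{\Omega(\varepsilon^2)})$ queries, even on graphs of polynomial degree and depth. Without information on the backward policy, $\Omega(2^d)$ queries are needed already on the standard bit sequence environment, where a fixed backward policy requires only $d$. Hence no method for learning the backward policy can inherit the guarantees that linear realizability gives for a fixed one.

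## 1 INTRODUCTION

A GFlowNet (Bengio et al., 2021) samples objects in proportion to a reward by building them along the paths of a directed acyclic graph. A forward policy does the building, and a backward policy divides the reward of an object among the paths that lead to it. Tiapkin et al. (2024) showed that, for a fixed backward policy, the correct forward policy is the optimal policy of a deterministic entropy-regularized (soft) RL problem.

They left two questions open. The first is how to treat a learned backward policy, for which they suggested a game between the two policies. The second is whether the analysis of Wen and Van Roy (2017) extends to GFlowNets. That analysis shows that a deterministic episodic system whose optimal Q-function is linear in $d$ features can be solved with at most $d$ suboptimal episodes.

The two questions meet in one problem. Suppose the soft Q-function is linear for *some* backward policy, which the learner does not know. The system is still deterministic, the model is still exactly correct, and there are still only $d$ unknowns. Do polynomially many reward evaluations suffice?

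*We show that they do not, even if every backward probability is known to a relative error that vanishes as $d$ grows. The critical error is $d^{-1/4}$.*

Our contributions are the following.

- Below the threshold, soft RL with the reference backward policy succeeds with nearly linearly many queries (Theorem 1).
- Above the threshold, every algorithm needs stretched-exponentially many queries (Theorem 2). This is the main result. The same threshold governs polynomial learnability around the uniform backward policy.
- With an unrestricted backward policy, $\Omega(2^d)$ queries are needed on the non-autoregressive sequence environment of Tiapkin et al. (Theorem 3).

## 2 BACKGROUND

### 2.1 Flows and Soft RL

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a finite directed acyclic graph with a unique initial state $s_0$ and terminal states $\mathcal X$. A *flow* is a positive function $F$ on edges whose inflow equals its outflow at each state outside $\mathcal X\cup\{s_0\}$. Write $F(s)$ for the flow through $s$. A flow determines a reward and two policies:
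$$R(x)=F(x),\qquad P_F(s'|s)=\frac{F(s\to s')}{F(s)},\qquad P_B(s|s')=\frac{F(s\to s')}{F(s')}.$$
Let $\mu^\pi$ be the law of the terminal state under a forward policy $\pi$. Then $\mu^{P_F}=R/Z$, where $Z=\sum_xR(x)$. Conversely, a positive reward and a positive backward policy determine a unique flow (Bengio et al., 2023).

**The reduction** (Tiapkin et al., 2024, Theorem 1). Fix $R$ and $P_B$. Consider the undiscounted decision process on $\mathcal G$ with entropy coefficient $1$, reward $\log P_B(s|s')$ on the edge $s\to s'$, and final reward $\log R(x)$. Its optimal policy is $P_F$, and its optimal Q-function is $Q^\star(s,s')=\log F(s\to s')$.

### 2.2 Learning with Linear Q-Values

An *instance* consists of a graph $\mathcal G$, features $\phi:\mathcal E\to\mathbb R^d$, and a positive reference backward policy $P^0$. A vector $\theta\in\mathbb R^d$ is *admissible* if
$$F_\theta(s\to s')=\exp\langle\theta,\phi(s,s')\rangle$$
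is a flow. We denote its reward and backward policy by $R_\theta$ and $P_B^\theta$. By the reduction, admissibility means that $Q^\star$ is exactly linear for the pair $(R_\theta,P_B^\theta)$. Both policies are then softmax functions of linear logits. An admissible $\theta$ is *$\delta$-admissible* if
$$\left|\log\frac{P_B^\theta(s|s')}{P^0(s|s')}\right|\le\delta\qquad\text{for every edge }s\to s'.$$
The case $\delta=0$ is a fixed backward policy.

A *learner* knows the instance and $\delta$, but not $\theta$. It adaptively queries exact values $R_\theta(x)$ at terminal states of its choice and returns a forward policy $\pi$. Its *error* is $\mathrm{TV}(\mu^\pi,R_\theta/Z_\theta)$. It may randomize and use unlimited computation. The model therefore covers all balance objectives, all soft RL methods, and all rules for updating the backward policy.

## 3 HOW WELL MUST THE BACKWARD POLICY BE KNOWN?

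### 3.1 Prior Work

Malkin et al. (2022) trained the backward policy jointly with the forward one. Mohammadpour et al. (2024) and Jang et al. (2024) proposed separate criteria for it, and Gritsaev et al. (2026) study experimentally which generation orders it discovers. The further equivalences with soft RL found by Deleu et al. (2024) assume that it is fixed.

The closest theory gives sufficient conditions for convergence. Gritsaev et al. (2025) alternate between the two policies and prove convergence if the backward updates stabilize and the forward regret vanishes. Hu et al. (2026) obtain finite-time rates with a moving backward policy, under assumptions on smoothness, conditioning, tangent residuals and coverage. Our results show that exact realizability alone cannot yield polynomial guarantees of this kind.

In RL, Weisz et al. (2021) proved exponential lower bounds for linear $Q^\star$ using a stochastic environment. Du et al. (2020) and Lattimore et al. (2020) proved such bounds for *misspecified* linear models by hiding one good action among nearly orthogonal features. We borrow this idea, but their argument does not apply here. It lets an adversary choose the misspecification so that wrong queries reveal nothing. In our problem the reward is a known analytic function of $\theta$, and one exact value could reveal $\theta$ entirely. The work lies in cancelling this information exactly while barely moving the backward policy.

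Two other ingredients have precedents. The nearly orthogonal vectors come from Reed–Solomon codes, as in DeVore (2007). We also adjust a truncated Gaussian by a polynomial correction, in the spirit of the moment matching of Diakonikolas et al. (2017).

### 3.2 Below the Threshold

**Theorem 1.** *For every instance with $d\ge3$ and every $\delta\ge0$, there is a learner that makes at most $4d\log\log d+16$ queries and has error at most $\delta^2\sqrt d/3$ for every $\delta$-admissible $\theta$. Afterwards, it can draw exact samples from $R_\theta/Z_\theta$ with at most $\exp(2\delta^2\sqrt d)$ expected queries each. If $\delta=0$, then $d$ queries give error zero.*

The learner fits a surrogate reward and applies the reduction with $P^0$ in place of the unknown backward policy. The proof, in Appendix A.1, is a short application of a regression bound of Lattimore et al. (2020).

**Intuition.** Both $P^0$ and $P_B^\theta$ are normalized, so their difference cancels to first order when we average over the parents of a state. The log-reward is therefore within $O(\delta^2)$ of a linear function, up to a known offset. Extrapolation from few queries multiplies this error by $\sqrt d$.

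### 3.3 Above the Threshold

Theorem 1 discards most of the model, since it treats a known nonlinear function of $\theta$ as arbitrary error. A learner that used the whole model might be expected to tolerate a much larger $\delta$. It cannot.

**Theorem 2.** *Fix $\varepsilon\in(0,1/4)$, let $d$ be sufficiently large, and put $\delta=d^{-1/4+\varepsilon}$.*

*(a) There is an instance of dimension $d$ on which every learner with at most $\exp(d^{\varepsilon^2/4})$ queries has expected error at least $0.9$ for some $\delta$-admissible $\theta$.*

*(b) There is an instance with uniform $P^0$ for which the same holds with $d^{\,c\sqrt{\log d}}$ queries, where $c=c(\varepsilon)>0$.*

*In both instances, the degrees, the trajectory lengths, and the Euclidean norms of the features and of the hard parameters are at most $d$.*

The proof occupies Appendices A.2–A.4.

**Intuition.** We hide a string $z$ in a tree. Each vertex has an overlap $u$ with $z$. The overlap equals $1$ on the path to $z$ and is at most $k/q$ elsewhere, where $k$ is the depth and $q$ is the alphabet size. Polynomials of degree $2j+1$ in $u$ are linear in about $q^{4j+2}$ features.

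We split each tree edge into parallel branches. They are indexed by a nearly Gaussian vector $g$ and have log-flows
$$K\langle g,f(u)\rangle-\tfrac12K^2\psi(u),\qquad\psi(u)=u^{2j}(1-2u),$$
up to known offsets. Averaging over an exactly Gaussian $g$ would give total flow $\exp\big(K^2(|f|^2-\psi)/2\big)$.

The polynomial vector $f$ is chosen so that $|f|^2\approx\psi$ near $u=0$. A small change in the law of $g$ then makes the total *exactly* $1$ at every small overlap. At $u=1$, however, $f$ vanishes and $\psi$ is negative, so every branch is multiplied by the same large number $e^{K^2/2}$. The backward policy changes only off the hidden path, by about $q^{-j}$. Comparing $q^{-j}$ with $d\approx q^{4j+2}$ and letting $j$ grow gives the exponent $1/4$.

**Remark 1.** The lower bounds survive if the learner may add features of its own or use a neural network, since its computation and its output are unrestricted. They also apply to noisy rewards.

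**Remark 2.** The bound of part (a) also holds with uniform $P^0$ if large degrees are allowed. See the end of Appendix A.4.

## 4 NON-AUTOREGRESSIVE SEQUENCE GENERATION

The graphs of Theorem 2 are designed for the proof. When the backward policy is unrestricted, a standard benchmark is already hard. Take the bit sequence environment of Tiapkin et al. (2024, Section 4.3) with one-bit words. Its states are strings in $\{0,1,\oslash\}^L$, the initial state is $\oslash^L$, and an action writes a bit in an empty position.

**Theorem 3.** *For every $d\ge2$ there are $L=O(d^3)$ and $d$-dimensional features on this graph, with entries of size $O(d^3\log d)$, for which the following holds. Every learner with at most $2^{d-1}/20-1$ queries has expected error at least $0.9$ for some admissible $\theta\in\{0,1\}^d$.*

The proof is in Appendix A.5. If the learner were also told $P_B^\theta$, then $d$ queries would suffice by Theorem 1.

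## 5 CONCLUSION

With linear Q-values, the reduction of GFlowNets to soft RL tolerates a relative error $o(d^{-1/4})$ in the backward policy. No algorithm with polynomially many queries tolerates $d^{-1/4+\varepsilon}$. In the worst case, learning the backward policy therefore does not improve the exponent obtained by fixing it at the reference. The guarantee of Wen and Van Roy has an analogue for a fixed backward policy and none for a learned one.

These are worst-case results over features, and Theorem 1 counts queries rather than running time. We do not claim that the exponent $\varepsilon^2/4$ is optimal. We also leave open whether the bound of Theorem 2(a) can hold with uniform $P^0$ and polynomial degrees at the same time.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

We use the following result (Lattimore et al., 2020, Section 4). Suppose that a function on a finite set is within $\kappa$, in the maximum norm, of a linear function of known $d$-dimensional features. Then its values at no more than $4d\log\log d+16$ points, chosen from the features alone, give an estimate with maximum error at most $(1+\sqrt{2d})\kappa$.

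For every parent $s$ of a terminal state $x$,
$$\log R_\theta(x)=\langle\theta,\phi(s,x)\rangle-\log P_B^\theta(s|x).$$
Average over $s\sim P^0(\cdot|x)$, and let $\bar\phi(x)$ be the averaged feature. With $\mathcal H$ denoting entropy,
$$\log R_\theta(x)=\langle\theta,\bar\phi(x)\rangle+\mathcal H\big(P^0(\cdot|x)\big)+\mathrm{KL}\big(P^0(\cdot|x)\,\|\,P_B^\theta(\cdot|x)\big).\tag{1}$$
The variable $Y=\log(P_B^\theta(s|x)/P^0(s|x))$ lies in $[-\delta,\delta]$ and satisfies $\mathbb Ee^Y=1$. By Hoeffding's lemma, the divergence in (1), which equals $-\mathbb EY$, is at most $\delta^2/2$.

Subtract the known entropy and the constant $\delta^2/4$, and apply the quoted result with $\kappa=\delta^2/4$. This gives a surrogate $\hat R$ with
$$|\log(\hat R/R_\theta)|\le\beta:=(1+\sqrt{2d})\,\delta^2/4\le\tfrac23\delta^2\sqrt d.$$
Return the soft optimal policy $\pi$ for $(\hat R,P^0)$. By the reduction, $\mu^\pi$ is proportional to $\hat R$. Hoeffding's lemma gives $\mathrm{KL}(R_\theta/Z_\theta\,\|\,\mu^\pi)\le\beta^2/2$, so the error is at most $\beta/2$ by Pinsker's inequality.

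For exact samples, draw $x\sim\mu^\pi$ and accept it with probability $e^{-\beta}R_\theta(x)/\hat R(x)$, which lies in $[e^{-2\beta},1]$. If $\delta=0$, the divergence in (1) vanishes. Querying states whose vectors $\bar\phi(x)$ form a basis of their span then determines $R_\theta$. ∎

### A.2 Three Lemmas

The first lemma is the usual argument for a hidden optimum.

**Lemma 1.** *Consider $N$ rewards $R_z$ and distinct terminal states $x_z$. Suppose that one function $R_\varnothing$ agrees with each $R_z$ outside $x_z$, and that $R_z(x_z)\ge0.95\sum_xR_z(x)$. Then every learner with $T\le N/20-1$ queries has expected error at least $0.9$ for some $z$.*

*Proof.* Fix the learner's randomness and answer its queries by $R_\varnothing$. This determines at most $T$ queried states and an output $\pi_\varnothing$, taken to be arbitrary if the run produces none. The run on $R_z$ is identical unless $x_z$ is among these states. Averaged over $z$, the mass that the output assigns to $x_z$ is therefore at most $(T+1)/N\le0.05$. Now average over the randomness. ∎

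Fix an integer $j\ge1$ and put $\psi(u)=u^{2j}(1-2u)$.

**Lemma 2.** *There are real polynomials $f=(f_0,\dots,f_{j-1})$ of degree at most $2j$, all divisible by $u^j(1-u)$, and a real power series $\Psi$ in $j$ variables, convergent near $0$ and without terms of degree below $3$, such that*
$$\psi(u)=|f(u)|^2+\Psi(f(u))\qquad\text{for all }u\text{ near }0.$$

*Proof.* Let $b(u)$ be the Taylor polynomial of degree $j-1$ at $0$ of
$$\Big(\frac{1-2u}{(1-u)^2}-\sum_{i=1}^{j-1}u^{2i}\Big)^{1/2},$$
so that $b(0)=1$. Set $f_0=u^j(1-u)b(u)$ and $f_i=u^{j+i}(1-u)$ for $1\le i<j$. Then $\psi-|f|^2=O(u^{3j})$, so $(\psi-|f|^2)/f_0^3$ is analytic at $0$.

The function $w=u\,((1-u)b(u))^{1/j}$ is a real-analytic coordinate near $0$, and $w^j=f_0$. Grouping powers of $w$ by their residue modulo $j$, we can write any analytic function as $\sum_{l<j}a_l(f_0)w^l$ with analytic $a_l$. In particular,
$$f_i/f_0=\sum_{l<j}B_{il}(f_0)\,w^l.$$
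Since $f_i/f_0=w^i+O(w^{i+1})$, the matrix $B(0)$ is triangular with unit diagonal. Thus $B$ has an analytic inverse near $0$, and any analytic function can also be written as $\sum_ie_i(f_0)f_i/f_0$ with analytic $e_i$. Apply this to $(\psi-|f|^2)/f_0^3$ and take $\Psi(y)=y_0^2\sum_iy_ie_i(y_0)$. ∎

For a power series $A=\sum_\alpha A_\alpha y^\alpha$, write $\|A\|_\sigma=\sum_\alpha|A_\alpha|\sigma^{|\alpha|}$. This norm is submultiplicative. For an integer $k\ge2$, let
$$\Gamma=\{g\in(2\pi/k)\mathbb Z:|g|\le k\},$$
so that $|\Gamma|\le k^2$. The next lemma realizes a perturbed Gaussian Laplace transform, exactly at $k+1$ points, by positive weights on $\Gamma^j$.

**Lemma 3.** *Let $k$ be sufficiently large. Let $A$ be a real power series in $j$ variables with $\|A-1\|_{2k}\le3^{-j}/2$. Let $y^0,\dots,y^k\in\mathbb R^j$ have all coordinates at most $1/(2k+2)$ in absolute value. Then there are weights $\nu(g)\ge e^{-jk^2}$ such that*
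$$\sum_{g\in\Gamma^j}\nu(g)e^{\langle g,y^a\rangle}=e^{|y^a|^2/2}A(y^a),\qquad a=0,\dots,k.$$

*Proof.* Put $\sigma=2k$ and $\gamma(g)=(\sqrt{2\pi}/k)\,e^{-g^2/2}$. In Steps 1–3 we work with a single coordinate and real nodes $y^0,\dots,y^k$.

*Step 1: interpolation.* Let $\omega(y)=\prod_a(y-y^a)$, and let $\Lambda$ denote the remainder modulo $\omega$. It preserves values at the nodes. We have
$$\|y^{k+1}-\omega\|_1\le\Big(1+\frac1{2k+2}\Big)^{k+1}-1<1.$$
Replacing $y^{k+1}$ repeatedly by $y^{k+1}-\omega$ shows that $\|\Lambda y^r\|_1\le1$ for all $r\ge0$. So $\Lambda$ extends termwise to every series $U$ with $\|U\|_1<\infty$, and
$$\|\Lambda U\|_\sigma\le\sigma^k\|U\|_1,\qquad\|\Lambda y^r\|_\sigma\le\sigma^r.$$
The second bound follows from the first if $r>k$, and from $\Lambda y^r=y^r$ otherwise.

*Step 2: discretization.* For a standard Gaussian $\xi$, the Hermite polynomials $\mathrm{He}_r(g)=\mathbb E(g+\mathrm i\xi)^r$ satisfy
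$$|\mathrm{He}_r(g)|\le(|g|+\sqrt r)^r,\qquad\mathbb E\big[\mathrm{He}_r(\xi)e^{\zeta\xi}\big]=\zeta^re^{\zeta^2/2}\quad(\zeta\in\mathbb C).$$
Poisson summation gives
$$\sum_{g\in(2\pi/k)\mathbb Z}\gamma(g)\mathrm{He}_r(g)e^{gy-y^2/2}=\sum_{m\in\mathbb Z}(y+\mathrm ikm)^re^{\mathrm ikmy-k^2m^2/2}.$$
For $0\le r\le k$, define the real power series $\tau_r$ by
$$\sum_{g\in\Gamma}\gamma(g)\mathrm{He}_r(g)e^{gy-y^2/2}=y^r+\tau_r(y).\tag{2}$$
It consists of the terms with $m\ne0$, minus the terms with $|g|>k$. Write $x=k|m|$ or $x=|g|$ respectively, so that $x\ge k$. For large $k$, each such term has $\|\cdot\|_1$-norm at most
$$(2x)^ke^{x+1/2-x^2/2}\le e^{-x^2/3}.$$
Summing over the terms gives $\|\tau_r\|_1\le e^{-k^2/4}$ for large $k$.

*Step 3: correction.* On polynomials of degree at most $k$, define a linear map $D$ by $Dy^r=\Lambda\tau_r$. Its operator norm for $\|\cdot\|_\sigma$ is at most $\sigma^ke^{-k^2/4}\le1/3$. For every $r\ge0$, put $h_r=(I+D)^{-1}\Lambda y^r$. The Neumann series gives
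$$\|h_r\|_\sigma\le\tfrac32\sigma^r,\qquad\|h_0-1\|_\sigma\le\tfrac12.$$
Obtain $W_r(g)$ from $h_r(y)$ by replacing each monomial $y^l$ with $\mathrm{He}_l(g)$. Since $|\mathrm{He}_l|\le\sigma^l$ on $\Gamma$ for $l\le k$,
$$|W_r|\le\tfrac32\sigma^r\quad\text{and}\quad W_0\ge\tfrac12\quad\text{on }\Gamma.\tag{3}$$
By (2), at every node $y$,
$$\sum_{g\in\Gamma}\gamma(g)W_r(g)e^{gy-y^2/2}=\big((I+D)h_r\big)(y)=y^r.\tag{4}$$

*Step 4: several variables.* Construct functions $W_{i,r}$ in this way for each coordinate $i$, using the nodes $y^0_i,\dots,y^k_i$. Set
$$\nu(g)=\prod_i\gamma(g_i)\cdot\sum_\alpha A_\alpha\prod_iW_{i,\alpha_i}(g_i).$$
The series converges absolutely by (3), and (4) gives the required identities. Also by (3), the sum over $\alpha$ is at least
$$2^{-j}-(3/2)^j\|A-1\|_\sigma\ge2^{-j-1}\ge4^{-j}.$$
Finally, $\gamma\ge4e^{-k^2}$ on $\Gamma$ for large $k$. ∎

### A.3 Splitting an Edge

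**Proposition 1.** *There is a constant $C=C(j)\ge1$ with the following property. Let $k\ge C$ and $q\ge1$ be integers, let $K\ge Ck^3$, and suppose that*
$$\eta:=CkK(k/q)^j\le1.$$
*Then there are a probability vector $\nu$ on $\Gamma^j$ with entries at least $e^{-jk^2}$, and polynomials $p_g$ of degree at most $2j+1$ with coefficients $O_j(K^2)$, such that:*

1. *$\sum_g\nu(g)e^{p_g(a/q)}=1$ for $a=0,\dots,k$;*
2. *$|p_g(a/q)|\le\eta$ for all $g$ and $a=0,\dots,k$;*
3. *$p_g(1)=K^2/2$ for all $g$.*

*Proof.* Take $f$ and $\Psi$ from Lemma 2. Choose $r>0$ with $\|\Psi\|_r<\infty$, and choose $c$ with $|f_i(u)|\le cu^j$ on $[0,1]$. Both depend only on $j$. We take $C$ large in terms of them.

Put $A(y)=\exp\big(K^2\Psi(y/K)/2\big)$. Since $\Psi$ has no terms of degree below $3$ and $2k/K\le r$,
$$\big\|\tfrac12K^2\Psi(\cdot/K)\big\|_{2k}\le\frac{K^2}2\Big(\frac{2k}{Kr}\Big)^3\|\Psi\|_r\le\frac{4\|\Psi\|_r}{r^3C}.$$
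By submultiplicativity, $\|A-1\|_{2k}\le3^{-j}/2$ for large $C$.

The hypothesis on $\eta$ implies $k/q\le C^{-1/j}$. The identity of Lemma 2 therefore holds at all points $a/q$ with $0\le a\le k$. The vectors $y^a=Kf(a/q)$ satisfy
$$|y^a_i|\le\frac{c\eta}{Ck}\le\frac1{2k+2}.$$
Lemma 3 now gives weights $\nu$ such that, at $u=a/q$,
$$\sum_g\nu(g)e^{K\langle g,f(u)\rangle}=\exp\Big(\frac{K^2}2\big(|f(u)|^2+\Psi(f(u))\big)\Big)=e^{K^2\psi(u)/2}.$$
Define
$$p_g(u)=K\langle g,f(u)\rangle-\tfrac12K^2\psi(u).$$
Property 1 is the preceding identity, and its case $a=0$ shows that $\nu$ sums to one. Property 3 holds because $f(1)=0$ and $\psi(1)=-1$. For property 2, use $|g_i|\le k$ and $|\psi(u)|\le u^{2j}$ on $[0,1]$:
$$|p_g(a/q)|\le\frac{jc\eta}C+\frac{\eta^2}{2C^2k^2}\le\eta.$$
The bounds on degrees and coefficients follow from the formula for $p_g$. ∎

### A.4 Proof of Theorem 2

**Parameters.** Put $j=\lceil1/(4\varepsilon)\rceil$, so that $j\ge2$. Implicit constants below depend only on $\varepsilon$, and $C$ is the constant of Proposition 1. Let
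$$k=\lfloor d^{\varepsilon^2/4}\rfloor\ \text{ in part (a)},\qquad k=\big\lfloor\sqrt{(\log d)/(4j)}\big\rfloor\ \text{ in part (b)}.$$
In both cases $C\le k\le d^{\varepsilon^2/4}$ for large $d$. Let $q$ be the largest power of two with $2kq^{4j+2}\le d$. Then $q\le d^{1/10}$ and $\log q=\Omega(\log d)$. Moreover,
$$q^{-j}\le2^{j+1}k\,d^{-1/4+1/(8j+4)}\le2^{j+1}k\,d^{-1/4+\varepsilon/2}.$$
Set $M=q^k\exp(C^2k^6/2)$. For $1\le t\le k$, define $K_t>0$ by
$$e^{K_t^2/2}=1+Mq^{t-k}.$$
Then $K_t\ge Ck^3$ and $K_t^2=O(k^6\log d)$. Since $j+5\le7/(4\varepsilon)$, for large $d$ we have
$$CkK_t(k/q)^j=O\big(k^{j+5}d^{-1/4+\varepsilon/2}\log d\big)=O\big(d^{-1/4+15\varepsilon/16}\log d\big)\le\delta/2.$$
Proposition 1 thus applies to each $K_t$. It gives weights $\nu_t$ and polynomials $p_{t,g}$, with $\eta\le\delta/2$.

**Graph.** The main states are the strings over the field $\mathbb F_q$ of length at most $k$. The empty string is initial, and $\mathcal X=\mathbb F_q^k$. For a nonempty string $s$, let $s^-$ be $s$ without its last symbol. For every $g\in\Gamma^j$, add a state $(s,g)$ and edges
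$$s^-\to(s,g)\to s.$$
If $s$ has length $t$, put $P^0((s,g)|s)=\nu_t(g)$. The state $(s,g)$ has only one parent. Trajectories have length $2k$, and all degrees are at most $qk^{2j}\le d^{1/10+\varepsilon/4}$.

**Overlaps.** For $s$ of length $t\ge1$, let $c_s(\xi)=\sum_{i=1}^ts_i\xi^{i-1}$. Define a unit vector $v(s)\in\mathbb R^{q^2}$ by
$$v(s)_{\xi,\zeta}=q^{-1/2}\,\mathbf 1\{c_s(\xi)=\zeta\},\qquad\xi,\zeta\in\mathbb F_q.$$
For $z\in\mathcal X$, put $u(s,z)=\langle v(s),v(z_{\le t})\rangle$. This equals $1$ if $s$ is a prefix of $z$. Otherwise it equals $a/q$ for an integer $0\le a<k$, because distinct polynomials of degree less than $k$ agree at fewer than $k$ points.

**Flows.** For a hidden string $z\in\mathcal X$, assign to both edges incident to $(s,g)$ the value
$$q^{k-t}\,\nu_t(g)\exp\big(p_{t,g}(u(s,z))\big).\tag{5}$$
By properties 1 and 3, the inflow of $s$ is
$$q^{k-t}+M\,\mathbf 1\{s\text{ is a prefix of }z\}.$$
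For $t<k$, this is the sum of the inflows of the $q$ extensions of $s$, which is the outflow of $s$. Hence (5) is a flow, and its reward is
$$R_z(x)=1+M\,\mathbf 1\{x=z\}.$$
If $s$ is a prefix of $z$, property 3 shows that the backward policy at $s$ is exactly $\nu_t$. Otherwise it is $\nu_t(g)\exp(p_{t,g}(u(s,z)))$. By property 2, this is within a factor $e^{\pm\delta/2}$ of $\nu_t(g)$.

**Features.** Let
$$\theta_z=\big(v(z_{\le t})^{\otimes i}\big)_{1\le t\le k,\ 0\le i\le2j+1}.$$
This vector has at most $2kq^{4j+2}\le d$ coordinates, and we pad it with zeros. The logarithm of (5) has the form $\sum_{i=0}^{2j+1}b_i\,u(s,z)^i$, where the $b_i$ depend only on $t$ and $g$. Give the two edges the feature vector with $b_iv(s)^{\otimes i}$ in block $(t,i)$ and zeros elsewhere. Then (5) equals $\exp\langle\theta_z,\phi\rangle$, so $\theta_z$ is $(\delta/2)$-admissible.

We have $\|\theta_z\|^2=k(2j+2)$. Since $\nu_t\ge e^{-jk^2}$, we also have $\|\phi\|=O(k^6\log d)$. Both norms are below $d$ for large $d$.

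**Part (a).** Since $M\ge19q^k$, Lemma 1 applies with $N=q^k$ and $R_\varnothing\equiv1$. For large $d$, we have $q^k/20-1\ge\exp(d^{\varepsilon^2/4})$.

**Part (b).** Here $\nu_t\ge e^{-jk^2}\ge d^{-1/4}$. Put $J=\sqrt d$, so that $J\nu_t(g)\ge2/\delta$ for large $d$. Replace the state $(s,g)$ by $m_g=\lceil J\nu_t(g)\rceil$ copies that share its flow equally. This changes only the coefficient $b_0$, by $O(\log d)$. With $m=\sum_gm_g$,
$$1\le\frac{m_g}{J\nu_t(g)}\le1+\frac\delta2,\qquad1\le\frac mJ\le1+\frac\delta2.$$
So $\nu_t(g)/m_g$ is within a factor $e^{\pm\delta/2}$ of $1/m$. Every $\theta_z$ is therefore $\delta$-admissible for the uniform reference policy. All degrees are at most $2q\sqrt d\le d$, and Lemma 1 applies with $N=q^k=d^{\Omega(\sqrt{\log d})}$. ∎

For Remark 2, make the same replacement in part (a) with $J=2e^{jk^2}/\delta$.

### A.5 Proof of Theorem 3

Put $n=d-1$, $M=40\cdot2^n$ and $m=n^2+n+1$. The hidden parameter is $\theta_z=(1,z)$, where $z\in\{0,1\}^n$. Call a function of $z$ a *product* if it is a product of strictly positive functions of single bits. Every product has the form $\exp\langle\theta_z,\phi\rangle$.

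**A decomposition.** We claim that, for $1\le t\le n$ and $s\in\{0,1\}^t$, the function
$$2^{n-t}+M\,\mathbf 1\{z_{\le t}=s\}\tag{6}$$
is a sum of $m$ products.

Let $a$ be the Hamming distance between $z_{\le t}$ and $s$, and put $\rho=1/(6M2^n)$. Since $0\le a\le n$,
$$\mathbf 1\{a=0\}=\prod_{r=1}^n\frac{\rho^a-\rho^r}{1-\rho^r}=\sum_{l=0}^n\lambda_l\rho^{la}.$$
Here $\lambda_n>0$, and
$$\sum_{l<n}|\lambda_l|=\frac{\prod_r(1+\rho^r)-1}{\prod_r(1-\rho^r)}\le3\rho.$$
Each term with $\lambda_l>0$ is a product. For $\lambda_l<0$, put $p_i=\frac12\rho^{\,l\,\mathbf 1\{z_i\ne s_i\}}\in(0,\frac12]$. Telescoping gives
$$-\rho^{la}=-2^t\prod_{i\le t}p_i=-2^t+2^t\sum_{i\le t}(1-p_i)\prod_{r<i}p_r.$$
Each summand on the right is a product. The negative constants contribute at most $3\rho M2^n=1/2$ to (6) in absolute value, and the term $2^{n-t}\ge1$ absorbs them.

This gives at most $1+n(n+1)=m$ products, and we split one of them to obtain exactly $m$. Their feature entries are $O(n^3)$, because $\log(1/\rho)=O(n)$ and $\rho^{n(n+1)/2}\le|\lambda_l|\le2$.

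**Embedding.** Let $L=1+n(m+1)$. Divide the positions into one header and $n$ blocks of size $m+1$. For $s\in\{0,1\}^t$ with $0\le t\le n$, let $[s]$ be the state in which the header is $0$, block $i$ is filled with the bit $s_i$ for each $i\le t$, and all other positions are empty.

For nonempty $s$, choose $m$ paths from $[s^-]$ to $[s]$ by filling block $t$ in $m$ different cyclic rotations of its natural order. An intermediate state determines both $s$ and the rotation, so all these paths are internally disjoint. Mark their edges, and send the $m$ products in (6) along the respective paths. Also send $2^n+M$ along the unmarked edge that writes $0$ in the header of $s_0$. Flow is conserved, because (6) is additive over the two extensions of $s$.

**The remaining edges.** Every noninitial state has an unmarked incoming edge. If its header is filled, take the edge that fills the header. Otherwise any incoming edge will do.

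Every nonterminal state also has an unmarked outgoing edge. A nonterminal state $[s]$ has $2m$ marked outgoing edges among at least $2m+2$. Any other nonterminal state has at most one among at least two.

Each unmarked edge therefore lies on a complete trajectory that uses only unmarked edges. Add one unit of flow, divided equally among all such trajectories. Every unmarked edge now carries a flow that is independent of $z$ and lies between $1/(2^LL!)$ and $1+2^n+M$. Its logarithm is $O(L\log L)$, and we place it in the constant feature coordinate.

Every $\theta_z$ is now admissible. Its reward is a function independent of $z$, of total mass $1+2^n$, plus $M\,\mathbf 1\{x=[z]\}$. Since $M/(1+2^n+M)>0.95$, Lemma 1 applies with $N=2^{d-1}$. ∎
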